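# Modulation of correlated activity at exactly prescribed firing rates in designed binary networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An oscillatory input modulates the firing rates and the pairwise covariances of a network together, and mean-field theory suggests that the two cannot be pulled apart. We ask whether a deterministic input can modulate covariances while the trial-averaged rate of every neuron stays exactly constant. We treat finite networks of binary neurons with Glauber dynamics, without moment closure.

The answer is no for feed-forward networks. In the absence of external neurons, it is also no for symmetric networks with logistic gain and for a fully connected homogeneous inhibitory population under a common drive. The answer is yes for networks of overlapping cell assemblies, which we construct with strong synapses, low activity and Dale's law. With tuned external activities, a nearly sinusoidal common drive locks their covariances to its cycle while no rate moves.

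More generally, for any given accuracy, one such network transmits two independent signals from a bounded Lipschitz class through a single common drive. The rates follow the first signal exactly. The mean covariance follows the second up to the given accuracy and an equally small change of clock speed. The drive anticipates the signals, and no finite network makes both channels exact.

## Author summary

Synchronous firing is often proposed as a second channel of neuronal communication, next to the firing rate. In a circuit, however, an input that changes synchrony usually changes the rate of some neuron too, if only an unrecorded one. We examine whether this is unavoidable. For three classes of model networks it is, in one case because of the second law of thermodynamics. For suitably wired recurrent networks it is not: the input can trade isolated spikes for coordinated ones so precisely that no neuron's trial-averaged rate shows any trace of it.

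## Introduction

Correlations between cortical neurons can change with behavior while the rates of the recorded cells do not [1, 2]. Excess synchrony also locks to the phase of the local field potential, which Denker et al. attributed to cell assemblies [3]. These findings suggest that rate and synchrony are separate channels. On the other hand, the transmission of correlations depends on the firing rate [4].

Kühn and Helias [5] studied this tension in random binary networks under a global sinusoidal drive, extending the theory of [6, 7]. Using a Gaussian closure and linear response, they traced the modulation of covariances to modulated susceptibilities and modulated single-neuron variances. In their theory both accompany a modulation of the rates. They argued that this entanglement is common to nonlinear networks stabilized by inhibition.

We ask how strict the entanglement is. **Do the firing rates of all neurons, known for all times, determine the covariances of a given driven network? If not, how much freedom is left?**

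Statistical models of spike trains allow rates and correlations to be set separately [8], but they do not generate them from one input to a fixed circuit. Simulation studies have found changes of synchrony with little change in the rates of a chosen population [9, 10], and multiplexing of two signals [11]. To our knowledge, the exact question for all neurons of a network has not been treated.

Its nearest mathematical relative is the Runge–Gross theorem and its classical version [12, 13]: a time-dependent density determines the driving potential, given the initial state. In an ongoing oscillation no initial state is given, a difficulty also known for periodically driven quantum systems [14].

We first reduce the question to a nonlinear master equation and identify three classes of networks in which the rates determine everything. We then construct strongly coupled networks at low activity in which the rates leave the time course of the mean covariance almost free.

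## Results

### Binary network model and the clamped master equation

We use the neuron model of [5] and measure time in units of the update time $\tau$. Each neuron has a state $n_i\in\{0,1\}$ and is updated at rate one [15]. At an update, a *local* neuron becomes active with probability

$$F_i=\Phi\big(U_i(\boldsymbol n)+h_i(t)\big),\qquad U_i(\boldsymbol n)=\sum_{j\ne i}J_{ij}n_j-\theta_i. \tag{1}$$

The gain $\Phi$ is continuously differentiable, with $\Phi'>0$ and limits $0$ and $1$. The Gaussian input noise of [5] gives a normal distribution function, and the logistic function is also allowed. *External* neurons receive neither synapses nor drive, and have constant $F_i\in(0,1)$.

Drives are deterministic, bounded and defined on all of $\mathbb R$. They are continuous unless stated otherwise. A drive is *common* if $h_i=h$ for all local neurons.

Each drive determines one probability distribution $p(\boldsymbol n,t)$ that solves the master equation $\dot p=p\,Q(\boldsymbol h(t))$ for all $t\in\mathbb R$. This solution attracts all others, and for a periodic drive it is the cyclostationary state. All averages refer to it. We call $m_i=\langle n_i\rangle$ the rate and set $c_{ij}=\langle n_in_j\rangle-m_im_j$. For $i\neq j$ the moments obey

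$$\dot m_i+m_i=\langle F_i\rangle,\qquad \Big(\frac{d}{dt}+2\Big)\langle n_in_j\rangle=\langle F_in_j\rangle+\langle F_jn_i\rangle. \tag{2}$$

Prescribing the rates therefore amounts to prescribing $f_i=m_i+\dot m_i$. For any distribution $p$ and any $f_i\in(0,1)$, exactly one number $\hat h_i(p,f_i)$ satisfies $\sum_{\boldsymbol n}p(\boldsymbol n)\Phi(U_i+\hat h_i)=f_i$. Inserting it gives the *clamped master equation*

$$\dot p=p\,Q\big(\hat{\boldsymbol h}(p,\boldsymbol f(t))\big). \tag{3}$$

For constant rates, this is the zero dynamics of the network in the sense of control theory [16].

**Proposition 1.** *Fix a network and allow each local neuron its own drive. Prescribe bounded rates whose $f_i$ are continuous, with values in a compact subset of $(0,1)$.*

1. *The drives that produce these rates correspond one-to-one to the solutions of Eq (3) that are probability distributions for all $t\in\mathbb R$. At least one exists.*
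2. *Two such drives that agree on a half-line $(-\infty,t_0]$ agree everywhere.*
3. *There is $K<\infty$ such that, for all $\varepsilon,T>0$, at most $C_\varepsilon e^{KT}$ of the resulting covariance traces are pairwise $\varepsilon$ apart in the supremum norm on $[0,T]$.*

Part 2 is the analogue of the Runge–Gross theorem. A network that has been exactly stationary cannot begin to modulate its covariances at constant rates. The question is whether Eq (3) can sustain an ongoing modulation.

### Networks in which the rates determine the covariances

**Theorem 2.**

*(a) If the synaptic graph has no directed cycle, the rates determine the drives, and hence all correlations.*

*(b) Suppose there are no external neurons, $J_{ij}=J_{ji}$, and $\Phi(x)=1/(1+e^{-x})$. Then constant rates imply constant drives and constant correlations. For every periodic drive and $i\ne j$,*

$$\overline{\frac{\big(\frac{d}{dt}\langle n_in_j\rangle\big)^2}{m_i+m_j}}\;\le\;\frac12\sum_k\overline{h_k\dot m_k}, \tag{4}$$

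*where the bar denotes the average over one period.*

*(c) Suppose there are no external neurons, all thresholds are equal, and $J_{ij}=-J\le0$ for all $i\neq j$. Among common drives, the rate determines the drive, and hence all correlations.*

These statements hold for every network size and coupling strength. In (a) and (c), a drive with constant rates must equal all its time shifts, so it is constant.

Eq (4) is an instance of a thermodynamic speed limit [17]. Modulating coincidences produces entropy. The drive must supply the corresponding work, and it can do work only by moving rates.

### Single excitatory population

A different behavior appears when a drive acts through a direct and a delayed pathway. Consider an assembly that operates only while an external trigger neuron is active. Its first member senses the drive and is activated with probability $r(t)=\Phi(h(t))$. This activity passes through two relays to $120$ output neurons. We overlap copies of the assembly so that every neuron plays every role exactly once. Each neuron also has a private trigger, active $\mu$ times as often, which lets it sense the drive without passing anything on.

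At low activity, $\langle F_i\rangle$ is proportional to a linear filter of $r$ with transfer function

$$Y_\mu(\omega)=1+\mu+z^{-1}+z^{-2}+120\,z^{-3},\qquad z=2+i\omega. \tag{5}$$

It vanishes at $\mu=1/4$, $\omega=4$. There the delayed volleys compensate the modulation of the directly evoked activity. The cancellation can be made exact in the full nonlinear network.

**Theorem 3.** *For all sufficiently small $\delta>0$, there is a purely excitatory network of $15751$ local neurons, with external activities of order $\delta$, and a periodic common drive with*

$$\Phi(h(t))=\tfrac12+\tfrac25\cos\omega t+O(\delta),\qquad \omega=4+O(\delta),$$

*such that every rate is exactly constant. For each pair formed by a sensor and its first relay, the amplitude of the first harmonic of $c_{ij}(t)$ exceeds $17\%$ of its positive time average.*

For $\tau=10$ ms the frequency is about $64$ Hz.

### Two homogeneously connected populations

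We now add inhibition. By a *homogeneous E-I network* we mean one with the following properties:

- It has $N$ excitatory and $N$ inhibitory local neurons obeying Dale's law, and an excitatory external population.
- All local neurons have the same threshold.
- Each excitatory neuron has an inhibitory partner with identical incoming synapses.
- The network is invariant under cyclic shifts of these $N$ pairs.

As in [5], the mean covariance is $c_{EE}=N^{-2}\sum_{i\ne j\in E}c_{ij}$.

By Eq (2), rates cannot decay faster than $e^{-t}$, nor coincidences faster than $e^{-2t}$. We therefore describe a target rate $\rho$ and a target covariance $\gamma$ as the bounded solutions of

$$\dot\rho+\rho=f,\qquad \dot\gamma+2\gamma=2g,\qquad f>0,\quad g\ge0. \tag{6}$$

The sign condition on $f$ is necessary. So is the one on $g$ when chance coincidences are negligible, as they are in our networks.

**Theorem 4.** *Let $h_{\rm ext},\omega,\varepsilon>0$, and let $g\ge0$ be continuous with period $2\pi/\omega$. There are a homogeneous E-I network, a constant $c_0>0$ and a common drive of the same period such that every rate is exactly constant and, for all $t$,*

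$$|h(t)-h_{\rm ext}\sin\omega t|\le\varepsilon,\qquad |c_{EE}(t)/c_0-\gamma(t)|\le\varepsilon.$$

In Theorems 3 and 4 the external activities are tuned, and the network is built for one waveform. A channel has to carry many messages through one network. This is our main result.

**Theorem 5.** *For every $B\ge1$ and $\varepsilon>0$ there are a homogeneous E-I network and constants $m_0,c_0>0$ with the following property. For every pair of $B$-Lipschitz functions $f:\mathbb R\to[1,B]$ and $g:\mathbb R\to[0,1]$, some common drive gives*

$$m_i(t)=m_0\,\rho(t),\qquad \big|c_{EE}(t)/c_0-\gamma(\kappa(t))\big|\le\varepsilon \tag{7}$$

*for all local neurons $i$ and all $t\in\mathbb R$. Here $\kappa$ is a piecewise linear change of time, depending on $f$ and $g$, with $\kappa(0)=0$ and $1-\varepsilon\le\dot\kappa\le1$.*

For $f\equiv1$ all rates are constant forever, whatever message $\gamma$ is sent. Since $|\dot\gamma|\le2$, the time change can be dropped on a window $|t|\le T$, at the cost of an error $\varepsilon(1+2T)$.

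The drive consists of a slow part, which sets the rate, and a train of brief pulses, whose intervals set the covariance. The direct effect of each pulse on the rates is cancelled by the delayed response of the network to the two preceding pulses. This requirement makes each interval a chaotic function of the previous one, and the message selects an orbit.

Two features of Theorem 5 cannot be removed.

First, the drive must anticipate the message. By part 2 of Proposition 1, different drives with the same rates already differ in the arbitrarily remote past.

Second, the statement is false for $\varepsilon=0$. Take $f\equiv1$ and $\gamma=1/2$, and add or omit a small smooth bump in each time slot of length $1/k$. This gives $2^{\lfloor kT\rfloor}$ admissible traces on $[0,T]$ whose separation does not depend on $T$. For $k\ln2>K$ it contradicts part 3.

## Methods

### The clamped master equation

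Under a bounded, piecewise continuous drive, the network passes from any state to any other in unit time with probability bounded below. Differences between distributions therefore contract exponentially. This gives the unique solution on $\mathbb R$, its uniform positivity, and its continuous dependence on the drive and on the parameters.

*Proof of Proposition 1.* By monotonicity, $|\hat h_i-\Phi^{-1}(f_i)|\le\max|U_i|$. By the implicit function theorem, $\hat h_i$ is Lipschitz in $(p,f_i)$ on the relevant compact set. Eq (3) is thus uniformly Lipschitz in $p$, and it preserves the probability simplex forward in time.

By Eq (2), a drive produces the prescribed rates if and only if $\langle F_i\rangle=f_i$, that is, $h_i=\hat h_i(p,f_i)$. This is the correspondence in part 1. A solution on $\mathbb R$ is obtained as a subsequential limit of solutions started at times tending to $-\infty$.

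Drives that agree up to $t_0$ have the same $p(t_0)$, so uniqueness for Eq (3) gives part 2.

By Gronwall's inequality, two solutions whose covariances differ by $\varepsilon$ somewhere on $[0,T]$ differ by at least $\mathrm{const}\cdot\varepsilon e^{-K'T}$ at time zero. Counting separated points in a finite-dimensional simplex gives part 3. ∎

### Proof of Theorem 2

**(a)** Order the neurons so that all synapses point forward. The drives of the neurons before $i$ determine their joint distribution, and hence the distribution of $U_i$. The equation $\langle\Phi(U_i+h_i)\rangle=f_i$ then determines $h_i$. The claim follows by induction.

**(b)** Define the free energy without drive,

$$\mathcal F(p)=\sum_{\boldsymbol n}p(\boldsymbol n)\Big(\ln p(\boldsymbol n)-\sum_{i<j}J_{ij}n_in_j+\sum_i\theta_in_i\Big).$$

For two states $\boldsymbol n_{i-},\boldsymbol n_{i+}$ that differ only in neuron $i$, let $a=p(\boldsymbol n_{i-})F_i$ and $b=p(\boldsymbol n_{i+})(1-F_i)$ be the two fluxes. Since $\ln[F_i/(1-F_i)]=U_i+h_i$,

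$$\dot{\mathcal F}=-\Sigma+\sum_ih_i\dot m_i,\qquad \Sigma=\sum(a-b)\ln\frac ab\;\ge\;2\sum\frac{(a-b)^2}{a+b},$$

where the sums in $\Sigma$ run over all such pairs of states.

The derivative of $\langle n_in_j\rangle$ is the sum of $a-b$ over the pairs in which one of $i,j$ flips while the other is active. Over these pairs, $\sum(a+b)\le m_i+m_j$. By the Cauchy–Schwarz inequality, the squared derivative is at most $(m_i+m_j)\Sigma/2$. Averaging over a period gives Eq (4).

Now let the rates be constant, without assuming periodicity. Then $\mathcal F$ is bounded and nonincreasing, so $\Sigma(t_k)\to0$ along some sequence $t_k\to-\infty$. Along a subsequence, $(p,\boldsymbol h)(t_k)$ converges to a pair $(p^*,\boldsymbol h^*)$ in detailed balance. Thus $p^*$ is the Gibbs distribution with fields $\boldsymbol h^*$.

Since $p(t)$ and $p^*$ have the same rates, $\mathcal F(p(t))-\mathcal F(p^*)$ is the relative entropy of $p(t)$ with respect to $p^*$. By monotonicity it is at most zero. Hence $p\equiv p^*$, and the drive $\hat{\boldsymbol h}(p^*,\boldsymbol f)$ is constant.

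**(c)** The number of active neurons, out of $N$, is a birth–death chain with rates

$$b_k=(N-k)\Phi_k,\qquad d_k=k(1-\Phi_{k-1}),\qquad \Phi_k=\Phi(h-\theta-Jk).$$

Take two drives $h,\tilde h$. Let $D_k$ be the difference between their probabilities of having at least $k$ active neurons, so that $D_0=D_{N+1}=0$. For $1\le k\le N$,

$$\dot D_k=b_{k-1}(D_{k-1}-D_k)-d_k(D_k-D_{k+1})+\sigma_k,$$

where $\sigma_k=(b_{k-1}-\tilde b_{k-1})\tilde p_{k-1}-(d_k-\tilde d_k)\tilde p_k$ has the sign of $h-\tilde h$ for every $k$.

The linear part has nonnegative off-diagonal entries and column sums $-1-\epsilon_k$, where

$$\epsilon_k=(N-k)(\Phi_{k-1}-\Phi_k)+(k-1)(\Phi_{k-2}-\Phi_{k-1})\ge0.$$

This is the familiar contraction property of birth–death chains [18]. Equal rates mean $\sum D_k\equiv0$, and therefore $\sum\sigma_k=\sum\epsilon_kD_k$. Since the $\sigma_k$ share one sign, almost everywhere

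$$\frac d{dt}\sum|D_k|\le-\sum(1+\epsilon_k)|D_k|+\Big|\sum\sigma_k\Big|\le-\sum|D_k|.$$

As $D$ is bounded on $\mathbb R$, it vanishes. Then $\sigma\equiv0$ and $h=\tilde h$. ∎

### Networks of overlapping assemblies

An *assembly* is a finite set of roles, each labelled E or I. Role $a$ is carried by two neurons $n_a^E,n_a^I$, which have the same activation probability $F_a$ and independent updates. Only the one that matches the label, written $n_a$, is read by other roles. Given a signal $r(t)\in[0,1]$, roles are of two kinds:

- A *sensor* has $F_a=r(t)$. We put $W_{ab}=\vartheta_a=0$.
- A *gate* has $F_a=1$ if $\sum_{b\neq a}W_{ab}n_b>\vartheta_a$, and $F_a=0$ otherwise. Here $\vartheta_a\in\mathbb Z+\frac12$, and the integers $W_{ab}$ have the sign dictated by the label of $b$.

Let $\mathbb E_u$ denote the expectation at time $t$ for the assembly started at time $t-u$ with all neurons inactive. Let $L$ be the number of sensors, and define

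$$\Psi[r](t)=\sum_{\text{gates }a}\int_0^\infty e^{-u}\,\mathbb E_u[F_a]\,du,\qquad \Gamma_{ab}[r](t)=\int_0^\infty e^{-u}\,\mathbb E_u[F_an_b^E]\,du. \tag{8}$$

We write $\Gamma=\sum_{a\ne b}\Gamma_{ab}$.

We turn finitely many assemblies, indexed by $k$ and given weights $\mu_k>0$, into a network. Assign to all their roles residues $x_a\in\mathbb Z_N$ such that the differences $x_a-x_b$, $a\ne b$, are nonzero and distinct. By Singer's theorem [19], for every prime power $s$ there are $s+1$ such residues modulo $N=s^2+s+1$.

At each site $x\in\mathbb Z_N$, place one excitatory and one inhibitory neuron. For each $k$ and $x$, add an external trigger $y_{k,x}$ with mean activity $\delta\mu_k$. In the *copy* $(k,x)$ of assembly $k$, the site $x+x_a$ plays role $a$.

Put $\Theta=1+\sum|W_{ab}|+\max|\vartheta_a|$ and let $\Lambda$ be large. All thresholds equal $\Lambda\Theta$. For each copy $(k,x)$ and each of its roles $a$, both neurons at $x+x_a$ receive

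- the weight $\Lambda(\Theta-\vartheta_a)$ from $y_{k,x}$;
- the weight $\Lambda W_{ab}$ from the neuron at $x+x_b$ that matches the label of $b$.

This is a homogeneous E-I network. If no role is labelled I, the inhibitory neurons project nowhere and can be deleted.

**Lemma 6.** *Fix the assemblies, an upper bound for the $\mu_k$, and a compact interval $I\subset(0,1)$. For small $\delta$ and suitable $\Lambda=\Lambda(\delta)$ the following holds. Let $h$ be a piecewise continuous common drive with $r=\Phi(h)\in I$ up to time $t$. For every number $h'$ with $\Phi(h')\in I$,*

$$\big\langle\Phi(U_i+h')\big\rangle(t)=\delta\sum_k\mu_k\big(L_k\Phi(h')+\Psi_k[r](t)\big)+O(\delta^2), \tag{9}$$

*and the left side is the same for all local $i$.*

*If distinct excitatory neurons $i,j$ play roles $a,b$ in a copy of assembly $k$, then $\langle F_in_j\rangle=\delta\mu_k\Gamma_{ab}[r]+O(\delta^2)$. For all other distinct excitatory pairs, $\langle F_in_j\rangle=O(\delta^2)$. The errors are uniform in $h$, $h'$, $t$ and the $\mu_k$.*

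*Proof.* Every value of $U_i$ lies in $\frac\Lambda2\mathbb Z$. Choose $\Lambda$ such that $\Phi(h-\Lambda/2)\le\delta^2$ and $\Phi(h+\Lambda/2)\ge1-\delta^2$ whenever $\Phi(h)\in I$.

Define an ideal chain in which triggers turn off at rate one and never turn on, and $F_i$ equals $0$, $r$ or $1$ according as $U_i$ is negative, zero or positive. Let $A(t)$ be its generator, killed at the all-zero state, and let $G(s,t)$ be the corresponding propagator.

When no trigger is active, all $U_i$ are negative. The ideal chain is therefore killed once all triggers, and after them all local neurons, have been updated. Hence $\|G(s,t)\|\le Ce^{-c(t-s)}$, uniformly in the drive.

The restriction $\tilde p$ of the true distribution to nonzero states satisfies

$$\dot{\tilde p}=\tilde p\,\big(A(t)+O(\delta)\big)+p(\boldsymbol 0)\Big(\delta\sum_{k,x}\mu_k\boldsymbol e_{k,x}+O(\delta^2)\Big),$$

where $\boldsymbol e_{k,x}$ is the point mass on the state in which only $y_{k,x}$ is active. Variation of constants first gives $\tilde p=O(\delta)$. Inserting this bound gives

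$$\tilde p(t)=\delta\sum_{k,x}\mu_k\int_0^\infty\boldsymbol e_{k,x}\,G(t-u,t)\,du+O(\delta^2).$$

In the ideal chain started from $\boldsymbol e_{k,x}$, the trigger survives to age $u$ with probability $e^{-u}$, and afterwards all $F_i$ vanish. Neurons outside the copy $(k,x)$ stay inactive. Because the differences $x_a-x_b$ are distinct, the only synapses inside the copy are its own. So while the trigger is active, the copy runs exactly as the assembly does.

Each site plays each role once, and two distinct sites share at most one copy. This gives the stated formulas. Independence of $i$ follows from shift invariance and from the identical inputs of the two neurons at a site. ∎

Summing Eq (2) over pairs shows that $P=N^{-2}\sum_{i\ne j\in E}\langle n_in_j\rangle$ satisfies

$$\dot P+2P=\frac{2\delta}N\sum_k\mu_k\Gamma_k[r]+O(\delta^2),\qquad c_{EE}=P+O(\delta^2). \tag{10}$$

### Assemblies with prescribed responses

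Let $\mathcal R_T$ be the set of measurable functions $[0,T]\to[0,1]$, with the weak topology of $L^2$. It is compact and metrizable. The history of a signal is $r_t(s)=r(t-s)$.

The next lemma adapts two known ideas: approximation of filters with fading memory [20], and realization of Bernstein polynomials by independent coins [21].

**Lemma 7.** *Let $\psi,\chi:\mathcal R_T\to[0,\infty)$ be continuous and let $\eta>0$. There are an assembly and a constant $C>0$ such that, for all signals and times,*

$$|\Psi[r](t)/L-\psi(r_t)|\le\eta,\qquad |\Gamma[r](t)/C-\chi(r_t)|\le\eta.$$

*Proof.* Enlarge $T$ so that $T=\ln(K+1)$ for an integer $K\ge1$.

*Chains.* A chain of length $k$ is a sensor followed by $k-1$ gates, each copying its predecessor. At age $u$ its last role is active with probability

$$\xi_k(u)=\int_0^u\frac{s^{k-1}e^{-s}}{(k-1)!}\,r(t-s)\,ds.$$

The $\xi_k(T)$ are continuous on $\mathcal R_T$ and separate its points. By the Stone–Weierstrass theorem, $\psi$ and $\chi$ are uniformly close to polynomials in finitely many of them. Approximate the positive parts of these polynomials on the unit cube by Bernstein polynomials. This gives, with errors below $\eta/4$,

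$$\psi\approx\sum_l\beta_lB_l(\xi(T)),\qquad\chi\approx\sum_l\beta_l'B_l(\xi(T)),\qquad\beta_l,\beta_l'\ge0,$$

where each $B_l$ is a product of factors $\xi_k$ and $1-\xi_k$.

Use one independent chain per factor. Then $B_l(\xi(u))$ is the probability of an event $A_l$ which says that certain chain ends are active and the others inactive.

*Windows.* A *timer* is a gate without inputs and with threshold $-1/2$. It becomes active at its first update and stays active. A *window* of order $D$ is the event that $KD$ given timers are active and $D$ others are inactive. Its probability at age $u$ is $\varpi(u)^D$, where

$$\varpi(u)=(1-e^{-u})^Ke^{-u}.$$

This function has its unique maximum $\varpi_*<1$ at $u=T$.

A single gate, with weights $\pm1$, can test $A_l$ together with a window. Roles required to be inactive are labelled I. As $D\to\infty$, Laplace's method gives for such a gate, uniformly in $r$,

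$$\int_0^\infty e^{-u}\,\mathbb E_u[F]\,du=Z_D\big(B_l(\xi(T))+o(1)\big),\qquad Z_D=\int_0^\infty e^{-u}\varpi(u)^Ddu.$$

For two such gates $a,b$ with identical inputs, conditioning on the last update of $n_b^E$ gives

$$\mathbb E_u[F_an_b^E]=\int_0^ue^{-s}\big[(1-e^{-(u-s)})^Ke^{-u}\big]^D\,\Pr(A_l\text{ holds at }t-s\text{ and at }t)\,ds.$$

On $0\le s\le u$ the bracket has its unique maximum $\varpi_*$ at $(u,s)=(T,0)$, and it tends to zero as $u\to\infty$. The last probability is $B_l(\xi(T))+O(|u-T|+s)$, uniformly in $r$. Therefore

$$\Gamma_{ab}=Z_D'\big(B_l(\xi(T))+o(1)\big),$$

where $Z'_D$ is independent of $l$ and $r$, and $(Z_D')^{1/D}\to\varpi_*$.

*Multiplicities.* Fix a large $D_0$, and then let $D\to\infty$. Put $L=D^2$, $R=\varpi_*^{-2D/3}$ and $C=R^2Z_D'$. For each $l$ include

- $\lfloor L\beta_l/Z_{D_0}\rfloor$ *rate gates*, all testing $A_l$ and one window of order $D_0$;
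- $\lfloor R\sqrt{\beta_l'}\rfloor$ *volley gates*, all testing $A_l$ and one window of order $D$.

Different windows use different timers. Add unconnected sensors until there are $L$ in total.

For $D_0$ and $D$ large, the rate gates contribute $\psi$ to $\Psi/L$, up to an error $\eta/2$. A volley gate has $\mathbb E_uF\le\varpi_*^D$ and $\mathbb E_un^E\le\varpi_*^D$. So all remaining gates contribute $O(D+R\varpi_*^D)=o(L)$ to $\Psi$.

Pairs of volley gates with the same $l$ contribute $C(\sum_l\beta'_lB_l+o(1))$ to $\Gamma$. A pair with different $l$ contributes at most $\varpi_*^{2D}$, since their timers are independent. There are $O(D^2)$ other roles. All remaining pairs thus contribute

$$O\big(R^2\varpi_*^{2D}+RD^2\varpi_*^D+D^4\big).$$

This is $o(C)$, because $C=\varpi_*^{-D/3+o(D)}$. ∎

### Periodic drives

For a periodic function $E$, write $E=\mathrm{Re}(E_1e^{i\omega t})+E^\perp$, where $E^\perp$ has no first harmonic. Then $|E_1|\le2\|E\|_\infty$.

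Given a periodic signal $r$ and a constant target rate $m_0$, let $p(t)$ be the resulting distribution and put $\hat r(t)=\Phi(\hat h(p(t),m_0))$. If $\hat r=r$, all local rates equal $m_0$. For fixed $\delta$, the function $\hat r$ depends continuously on $r$ and the parameters. It is also Lipschitz in $t$, uniformly in them. This provides the compactness needed for Schauder's fixed point theorem in both proofs below.

*Proof of Theorem 3.* Take two assemblies with all labels E. The first, of weight $1$, is a chain of length three followed by $120$ gates that copy its end. The second, of weight $\mu$, is a lone sensor. There are $124$ roles, so Singer's theorem with $s=125$ allows $N=15751$.

For the chain put $X_k=\int_0^\infty e^{-u}\xi_k(u)\,du$. Then $\dot X_k+2X_k=X_{k-1}$, with $X_0=r$. The sum in Eq (9) becomes

$$(1+\mu)\Phi(h')+X_1+X_2+120X_3.$$

At $h'=h(t)$ this is $\mathcal Yr$, where $\mathcal Y$ is the filter with transfer function (5).

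At $\omega=4$ we have

$$z^{-1}=0.1-0.2i,\qquad z^{-2}=-0.03-0.04i,\qquad z^{-3}=-0.011+0.002i,$$

so $Y_{1/4}(4)=0$. At this point $\partial_\mu Y=1$ and $\partial_\omega Y=0.828+0.304i$. Thus $(\mu,\omega)\mapsto Y_\mu(\omega)$ has a smooth local inverse $Y^{-1}$ near $0\in\mathbb C$.

The zeros of $Y_{1/4}$ are $z=2\pm4i$ and $z=-4.8$, so no other harmonic is annihilated. Use the phase $\omega t$ as variable. On continuous periodic functions without first harmonic, $\mathcal Y$ is then injective and equals $1+\mu$ plus a compact operator. It is therefore invertible there, uniformly for $(\mu,\omega)$ near $(1/4,4)$.

Set $m_0=\delta Y_\mu(0)/2$ and $I=[0.05,0.95]$. Let $r=\frac12+\frac25\cos\omega t+v$ with $v=v^\perp$, and let $(v,\mu,\omega)$ range over a small closed ball around $(0,\frac14,4)$. On this ball $\mathcal Yr$ is close to $Y_\mu(0)/2$. By Eq (9) and monotonicity in $h'$, we have $\hat r\in I$ and

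$$(1+\mu)(\hat r-r)+\mathcal Yr=\tfrac12Y_\mu(0)+E,\qquad\|E\|_\infty=O(\delta).$$

The functions $E$ are uniformly Lipschitz, as are $\hat r$ and the $X_k$. For small $\delta$ the map

$$(v,\mu,\omega)\mapsto\big(\mathcal Y^{-1}E^\perp,\;Y^{-1}(\tfrac52E_1)\big)$$

is therefore a continuous compact map of the ball into itself. It has a fixed point, which lies within $O(\delta)$ of the center and satisfies $\hat r=r$.

For a sensor and its first relay, Lemma 6 and Eq (2) give $\dot c_{ij}+2c_{ij}=\delta(rX_2+X_1)+O(\delta^2)$. As $\delta\to0$, the mean of $c_{ij}/\delta$ tends to

$$\tfrac12\big(\tfrac5{16}+\tfrac2{25}\mathrm{Re}\,z^{-2}\big)=0.15505.$$

The amplitude of its first harmonic tends to

$$\tfrac25\,\big|\tfrac18+\tfrac12z^{-2}+z^{-1}\big|/|z|=\tfrac25\sqrt{0.0925/20}>0.0272.$$

The ratio exceeds $0.175$. ∎

*Proof of Theorem 4.* Put $r^*=\Phi(h_{\rm ext}\sin\omega t)$, and choose $I$ to contain its range in its interior. Since $\Phi$ is strictly increasing, $r^*$ has a nonzero first harmonic. For every periodic $r=r^*+v$ with $v=v^\perp$,

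$$Z(r_t):=\int_0^{2\pi/\omega}e^{i\omega s}r(t-s)\,ds=Z_*e^{i\omega t},$$

with the same $Z_*\ne0$. The functional $Z$ is weakly continuous. By composing it with a function on $\mathbb C$, any nonnegative continuous periodic function of $t$ can be written as one nonnegative continuous functional of $r_t$, valid for all these $r$.

For $k=1,2,3$, apply Lemma 7 with a small $\eta$ and

$$\psi_k(r_t)=2-r^*(t)+\cos(\omega t-2\pi k/3),\qquad\chi(r_t)=g(t).$$

For $\zeta\in\mathbb C$ with $|\zeta|\le4\eta$, give the three assemblies the weights

$$\mu_k=\frac{1+2\,\mathrm{Re}(\zeta e^{2\pi ik/3})}{3L_k}.$$

Then $\sum\mu_kL_k=1$ and $\sum\mu_kL_k\psi_k=2-r^*+\mathrm{Re}(\zeta e^{i\omega t})$. With $m_0=2\delta$ and $\delta$ small, Eq (9) gives

$$\hat r=r^*-\mathrm{Re}(\zeta e^{i\omega t})+E,\qquad\|E\|_\infty\le2\eta.$$

The continuous compact map $(v,\zeta)\mapsto(E^\perp,E_1)$ preserves the set $\{\|v\|_\infty\le6\eta,\ |\zeta|\le4\eta\}$. At a fixed point $\hat r=r$, so the rates are constant.

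For small $\eta$, the drive $\Phi^{-1}(r)$ is within $\varepsilon$ of the sinusoid. With $c_0=\frac\delta N\sum\mu_kC_k$, Eq (10) gives $|c_{EE}/c_0-\gamma|\le\eta+O(\delta)\le\varepsilon$. ∎

### Two signals in one drive: Proof of Theorem 5

The idea of carrying a message in the symbolic dynamics of a chaotic system goes back to Hayes, Grebogi and Ott [22]. Here the chaotic system will be Eq (3).

**Constants.** Take an integer $q\ge\max(10,B)$ with $(3+4B)/q\le\varepsilon/2$. Put

$$\alpha=\frac1{4B},\qquad\Delta=\frac1q,\qquad\nu=\frac{\Delta}{4q(q+1)},\qquad w=\frac\nu8,\qquad\Delta^+=\Delta+4(q+1)\nu.$$

Then $\Delta^+=(1+1/q)\Delta\le1.1\Delta$ and $w\le\Delta/3520$.

The symbol $j\in\{0,\dots,q\}$ will be encoded by a pulse interval near $\lambda_j=\Delta+(4j+2)\nu$. Define

$$\phi(\ell)=\Delta+2(q+1)\nu\Big(1+\sin\frac{\pi(\ell-\lambda_0)}{2\nu}\Big).$$

This map takes values in $[\Delta,\Delta^+]$, with $\phi(\lambda_j-\nu)=\Delta$ and $\phi(\lambda_j+\nu)=\Delta^+$ for every $j$.

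Let $\Pi(t)=[1-|t|/w]_+$ be the pulse shape. Let $e=f/(2B)$, which takes values in $[2\alpha,\frac12]$ and is $\frac12$-Lipschitz.

**Step 1: Detecting pulses.** Call $r$ a *pulse signal* if

$$\Big|r(t)-e(t)+\alpha\sum_k\Pi(t-t_k)\Big|\le\frac\alpha{32} \tag{11}$$

for times $t_k$ whose gaps lie in $[0.99\Delta,1.11\Delta]$. For any signal define

$$d(t)=\Big[\frac1{\alpha w}\Big(\int_{t-2w}^{t-w}r-\int_{t-w}^tr\Big)-\frac18\Big]_+.$$

Consider the first term in the bracket for a pulse signal. The function $e$ contributes at most $2Bw\le1/16$ in modulus, and the error in Eq (11) at most $1/16$. Pulse $k$ contributes a $(2/w)$-Lipschitz function, supported in $[t_k-w,t_k+3w]$ and equal to $1/2$ at $t_k$.

Hence $d$ vanishes outside these intervals, and $d(t)\ge\frac14-2|t-t_k|/w$. So each pulse produces a *bump* of $d$ with mass at least $w/32$. Let $s_k\in[t_k-w,t_k+3w]$ be its center of mass, and put $\ell_k=s_k-s_{k-1}$.

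**Step 2: The network.** Let $I_1=[0.8\Delta,1.3\Delta]$ and $I_2=[1.8\Delta,2.4\Delta]$. For $i=1,2$, let $M_i$ and $a_i$ be the mass and the center of mass of $s\mapsto d(t-s)$ on $I_i$. Define

$$S(r_t)=\min\Big(1,\frac{32M_1}w\Big)\min\Big(1,\frac{32M_2}w\Big)\,\Pi\big(a_1-\phi(a_2-a_1)\big),$$

with $S=0$ if $M_1M_2=0$. With $\Omega=\{(s,s')\in[0,3\Delta]^2:s'-s\in I_1\}$, define

$$\chi(r_t)=\frac{\iint_\Omega\frac{[s'-s-\lambda_0]_+}{4q\nu}\,d(t-s)\,d(t-s')\,ds\,ds'}{\max\big\{\iint_\Omega d(t-s)\,d(t-s')\,ds\,ds',\;(w/32)^2\big\}}.$$

Weak convergence of histories implies uniform convergence of $d$ on $[t-3\Delta,t]$. Thus $S$ and $\chi$ are continuous on $\mathcal R_1$. Neither depends on $f$ or $g$.

Apply Lemma 7 to $\psi=\alpha S$ and $\chi$, with $\eta=\min(\alpha/64,\varepsilon/4)$. Build the network from this one assembly, with weight $1$ and $I=[\alpha/2,3/4]$. Put $m_0=\delta L/(2B)$ and $c_0=\delta C/N$. For small $\delta$, Eq (9) gives

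$$\Big|\frac{\langle\Phi(U_i+h')\rangle}{\delta L}-\Phi(h')-\alpha S(r_t)\Big|\le\frac\alpha{32}. \tag{12}$$

The rates are as required when $\langle F_i\rangle=m_0f=\delta Le$ for all times.

**Step 3: Clamping the rates iterates $\phi$.** Fix $n\ge1$ and two parameters,

$$t_{-n}\in[-2n\Delta,0],\qquad t_{-n}-t_{-n-1}\in[\Delta,\Delta^+].$$

Up to the time $t_*=t_{-n}+\Delta/2$, apply the signal $e-\alpha\Pi(\cdot-t_{-n-1})-\alpha\Pi(\cdot-t_{-n})$, which lies in $I$. From $t_*$ on, follow Eq (3) with $f_i=\delta Le$. By symmetry the resulting drive is common.

Suppose the past signal lies in $I$. By Eq (12), the quantity $\langle\Phi(U_i+h')\rangle/(\delta L)$ is below $2\alpha$ at the left end of $I$ and above $1/2$ at the right end. The clamped signal, which is continuous after $t_*$, therefore never reaches the boundary of $I$. Consequently

$$|r(t)-e(t)+\alpha S(r_t)|\le\alpha/32\qquad\text{for all }t>t_*. \tag{13}$$

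We claim that if $r$ is a pulse signal up to time $t-0.8\Delta$, then

$$S(r_t)=\sum_k\Pi\big(t-s_k-\phi(\ell_k)\big),$$

where the sum runs over the bumps completed by that time which have a predecessor.

To see this, note that each of $I_1,I_2$ meets at most one bump. If $S\ne0$, then $a_1\in[\Delta-w,\Delta^++w]$. So the bump $k$ that meets $I_1$ lies wholly inside it. Since $M_2>0$, it has a predecessor, and by the bounds on the gaps this lies wholly inside $I_2$. Both prefactors of $S$ then equal one, $a_1=t-s_k$ and $a_2-a_1=\ell_k$. Conversely, if the $k$-th summand is nonzero, bumps $k$ and $k-1$ lie wholly inside $I_1$ and $I_2$. This proves the claim.

Combine the claim with Eq (13), and use induction over time steps of length $\Delta/2$. It follows that $r$ is a pulse signal for all times, with $t_{k+1}=s_k+\phi(\ell_k)$ for $k\ge-n$. The gaps lie in $[\Delta-w,\Delta^++3w]$, as the induction requires. In particular,

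$$-w\le\ell_{k+1}-\phi(\ell_k)\le3w. \tag{14}$$

The signal depends continuously on the two parameters in $L^1_{\rm loc}$. By induction on $k$, so does each $s_k$.

**Step 4: Selecting the message.** We use a shooting argument of Ważewski's type [23]. Put $j_k=\lfloor qg(k\Delta)\rfloor$ and $v_k=\ell_k-\lambda_{j_k}$. Let $O_\pm$ be the set of parameters for which a first index $k\ge-n$ with $|v_k|\ge\nu$ exists and has $\pm v_k>0$.

These sets are disjoint. They are also open. This is clear at points where the first exit is strict. If $v_k=\nu$, then $\phi(\ell_k)=\Delta^+$, and Eq (14) gives $v_{k+1}\ge2\nu-w>\nu$. Nearby parameters therefore exit upward, at step $k$ or $k+1$. Likewise, $v_k=-\nu$ gives $v_{k+1}\le-2\nu+3w<-\nu$.

The interval $\ell_{-n}$ differs from $t_{-n}-t_{-n-1}$ by at most $4w$. So the side of the parameter rectangle with gap $\Delta$ lies in $O_-$, and the side with gap $\Delta^+$ lies in $O_+$. The continuous function

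$$V=\mathrm{dist}(\cdot,O_+^{\,c})-\mathrm{dist}(\cdot,O_-^{\,c})$$

has opposite signs on these two sides, and vanishes exactly outside $O_+\cup O_-$. The function $s_0$ is negative on the side $t_{-n}=-2n\Delta$ and positive on the side $t_{-n}=0$.

By the Poincaré–Miranda theorem, two continuous functions with these sign conditions have a common zero. At such a point, $s_0=0$ and $|v_k|<\nu$ for all $k\ge-n$.

**Step 5: Reading the message.** For this solution, let $\kappa$ be piecewise linear with $\kappa(s_k)=k\Delta$. Its slopes $\Delta/\ell_k$ lie in $[1-1/q,1]$.

For $t>t_*$, the interval $[t-3\Delta,t]$ contains two complete consecutive bumps. Only consecutive bumps contribute to the integrals over $\Omega$. So $\chi(r_t)$ is a weighted average of values $[\ell-\lambda_0]_+/(4q\nu)$, where $|\ell-\ell_k|\le8w=\nu$ for some $k$ with $|s_k-t|\le4\Delta$.

Each such value is within $1/(2q)$ of $j_k/q$, which is within $1/q$ of $g(k\Delta)$. Also $|k\Delta-\kappa(t)|\le4\Delta$. Therefore

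$$|\chi(r_t)-g(\kappa(t))|\le(2+4B)/q. \tag{15}$$

Now let $n\to\infty$. Since $s_0=0$, we have $t_*\to-\infty$. The distributions and the time changes are uniformly Lipschitz. Along a subsequence they converge locally uniformly, and so do the drives. The limit solves Eq (3) on all of $\mathbb R$ and satisfies Eq (15). By Proposition 1, $m_i=m_0\rho$ for all times.

Finally, Eq (10) gives

$$\Big(\frac d{dt}+2\Big)\frac P{c_0}=\frac{2\,\Gamma[r]}C+O(\delta),$$

while

$$\Big(\frac d{dt}+2\Big)\gamma(\kappa)=2g(\kappa)+(\dot\kappa-1)\dot\gamma(\kappa),\qquad|\dot\gamma|\le2.$$

Subtract the two equations, integrate from $-\infty$, and use Lemma 7 and Eq (15). This yields

$$|c_{EE}/c_0-\gamma(\kappa)|\le(3+4B)/q+\eta+O(\delta)\le\varepsilon$$

for small $\delta$. All choices of constants were independent of $f$ and $g$. ∎

## Discussion

Whether rates determine covariances depends on the wiring. In the three classes of Theorem 2, constant rates force constant correlations, so the entanglement described by Kühn and Helias [5] holds exactly. In the networks of Theorem 5, knowing every rate for all times says almost nothing about the time course of the mean covariance.

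The assembly networks escape the argument of [5] because their inputs are far from Gaussian. If the input is Gaussian and its variance is set by the rates, then the rates fix the mean input and hence the susceptibility. In an assembly network, a neuron responds to the drive in one context and relays earlier activity in another. Its rate fixes only the sum of these contributions.

The chaos used in Theorem 5 belongs to the inverse problem. Steps 3 and 4 realize every sequence of $q+1$ symbols as a solution of Eq (3). Once a drive is chosen, however, it is applied without feedback, and the network forgets its initial state exponentially fast. An experiment started at a finite time therefore approaches the prescribed rates exponentially.

The constructions have limits. They need strong synapses and low activity, and we have not estimated how low. The networks of Theorems 4 and 5 are very large, and their covariance is carried by rare volleys that contain a small fraction of all spikes. The scale $c_0$ is small, although chance coincidences are smaller still. Rates are averages over trials, and single trials fluctuate. Exact cancellation by one common drive relies on the symmetry of the network.

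We do not know whether the time change in Theorem 5 can be removed, or whether the drive in Theorem 4 can be exactly sinusoidal. The exact question also remains open for the finite random networks of [5].

For the interpretation of data, one general inference is ruled out. A modulation of synchrony at constant recorded rates need not come from a rate modulation in some unrecorded neuron of the driven circuit. Overlapping assemblies, of the general kind proposed in [3], can produce it with no such neuron.
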